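# Optimal In-Context Approximation by Prompting Fully Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent model with frozen weights can be prompted to approximate any continuous function. The known construction spends $O(\epsilon^{-d})$ tokens on a Lipschitz function of $d$ variables. We show that shorter prompts suffice, and we determine the optimal length up to constant factors for every Hölder smoothness $s$ and every sufficiently large vocabulary. With real-valued tokens, it is $\Theta(\epsilon^{-d/(2s)})$ for ReLU RNNs and $\Theta(\epsilon^{-d/s}/\log(1/\epsilon))$ for Linear RNNs. With a fixed vocabulary, it is $\Theta(\epsilon^{-d/s})$ for both. Multiplicative gating changes none of these rates. Diagonal transition matrices cost a Linear RNN nothing, whereas a ReLU RNN needs a non-triangular one, and a single $2\times2$ block is enough. Our constructions treat the prompt as a sequence of instructions for a fixed register program.

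## 1 Introduction

A frozen model is adapted to a task through its prompt, and each prompt token costs one step of computation. Once we know that a model can be prompted into any behaviour, the next question is how long the prompt has to be.

Petrov et al. (2024a) showed that RNNs, Linear RNNs and their gated versions can be *universal in-context approximators*: with the weights fixed, the prompt alone can specify any continuous function. Their prompt lists the values of the target on a grid, one cell per token. For Lipschitz functions on $[0,1]^d$ this takes $O(\epsilon^{-d})$ tokens, which they describe as asymptotically the best possible. They leave open the effect of requiring diagonal transition matrices, as many state-space models do.

The closest later result is by Huang et al. (2026). They encode an $s$-Hölder target in one initial bias of a fixed ReLU RNN and reach accuracy $\epsilon$ in $O(\epsilon^{-d/s})$ steps. This is optimal when no input arrives after the first step. Their construction uses non-linear feedback, so it does not apply to Linear RNNs.

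We go below both lengths and prove matching lower bounds (Table 1). Our contributions are:

1. We construct a diagonal Linear RNN that uses up to order $\log N$ bits from each token of a length-$N$ prompt. Gating and input-dependent transitions cannot improve on it.
2. We construct a ReLU RNN that uses up to order $N$ bits per token, which halves the exponent of the prompt length. This is also optimal, and one model achieves it for all $s$ at once.
3. We settle the role of diagonal transitions. They are free for Linear RNNs and cost ReLU RNNs an almost quadratic increase in length.
4. We find the exact optimal length for token-to-token maps. We also show that placing the prompt before the query has an exponential cost for Linear RNNs.

| Architecture | Petrov et al. (2024a), $s=1$ | Fixed vocabulary | Real tokens |
|---|---|---|---|
| (Gated) Linear RNN, diagonal or not | $O(\epsilon^{-d})$ | $\Theta(\epsilon^{-d/s})$ | $\Theta(\epsilon^{-d/s}/\log\frac1\epsilon)$ |
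| (Gated) RNN, diagonal | – | $\Theta(\epsilon^{-d/s})$ | $\Theta(\epsilon^{-d/s}/\log\frac1\epsilon)$ |
| (Gated) RNN | $O(\epsilon^{-d})$ | $\Theta(\epsilon^{-d/s})$ | $\Theta(\epsilon^{-d/(2s)})$ |

**Table 1: Prompt length for uniform accuracy $\epsilon$ on $s$-Hölder functions.** The last two columns follow from Theorems 1, 2 and 4.

## 2 Preliminaries

**Fully recurrent architectures.** As in Petrov et al. (2024a), a model is a finite stack of layers
$$s_t=\sigma(As_{t-1}+Bx_t+\mathbf b),\qquad y_t=\gamma(x_t)\odot\phi(s_t),\tag{1}$$
where $\phi$ and $\gamma$ are ReLU MLPs. It is a *Gated Linear RNN* if $\sigma$ is the identity and a *Gated RNN* if $\sigma(z)=z_+=\max\{z,0\}$. We drop the word "Gated" when $\gamma\equiv1$.

Our lower bounds cover two larger classes. Call a feed-forward network *algebraic* if it is built from affine maps, ReLUs and products.

- An *algebraic model* is a recurrence $(s_t,y_t)=\Phi(s_{t-1},x_t)$ with $\Phi$ algebraic. This includes all four architectures, as well as the GRUs and LSTMs with ReLU gates considered by Petrov et al.
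- A *quasi-linear model* is a stack of layers with algebraic outputs $y_t=\phi(s_t,x_t)$. Each state update is either $s_t=A(x_t)s_{t-1}+B(x_t)$ with $A,B$ algebraic, or the ReLU update in (1) with triangular $A$. This includes all (Gated) Linear RNNs and all diagonal (Gated) RNNs.

**Theoretical understanding of prompting and recurrence.** Universality of prompted transformers was shown by Wang et al. (2023) and Petrov et al. (2024b). Nakada et al. (2025) and Hsu and Lai (2026) give rates for smooth and Hölder targets. All of these use attention. Abadie et al. (2026) approximate a continuous function by running one target-dependent RNN for longer, and Huang et al. (2026) find the sharp rate in that setting. Merrill et al. (2026) compare linear and non-linear recurrences through their parallel complexity.

**Approximation theory.** Targets are continuous maps $f:[0,1]^d\to[0,1]$. Several outputs can be handled one after another. Let $\omega_r(f,h)$ be the supremum of the absolute $r$-th differences of $f$ along coordinate directions, with step at most $h$. It satisfies $\omega_r(f,mh)\le m^r\omega_r(f,h)$ for integers $m\ge1$.

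For $s>0$ and $k=\lceil s\rceil-1$, the Hölder ball $\mathcal F^s$ contains the targets whose derivatives up to order $k$ are bounded by 1 and whose derivatives of order $k$ are $(s-k)$-Hölder with constant 1. For $s\le r$, such targets have $\omega_r(f,h)\le2^rh^s$.

For a prompt $p$, let $g_p(q)$ be the last output of the model $g$ on the zero-padded query $q$ followed by $p$. The worst-case error with at most $N\ge2$ tokens from a vocabulary of size $V\ge2$ is
$$E_g(N,V;s)=\inf_{|\mathcal V|\le V}\ \sup_{f\in\mathcal F^s}\ \inf_{p\in\mathcal V^{\le N}}\|f-g_p\|_\infty .$$
Here $V=\infty$ allows arbitrary real tokens. Logarithms are binary. Constants may depend on $d,r,s$ and the model, but not on $N,V$ or $f$. The error will be governed by two *capacities*,
$$K_{\rm lin}=N\min\{\log V,\log N\},\qquad K_{\rm rnn}=N\min\{\log V,N\}.$$

We say that $g$ *attains $K$ at order $r$* if there are constants $C,V_0$ with the following property. For all $N\ge2$ and $V_0\le V\le\infty$, some vocabulary $\mathcal V\subset[0,1]^{d+2}$ of size at most $V$ gives, for every continuous target $f$,
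$$\inf_{p\in\mathcal V^{\le N}}\|f-g_p\|_\infty\le C\big(\omega_r(f,h)+h^r\big),\qquad h=K^{-1/d}.\tag{2}$$
This implies universality, and it implies $E_g(N,V;s)=O(K^{-s/d})$ for all $s\le r$.

Similar gains are known for feed-forward networks whose size and weights are chosen for the target. The halved exponent comes from bit extraction (Bartlett et al., 1998; Yarotsky, 2018; Siegel, 2023). The logarithmic gain comes from tabulating short blocks (Lupanov, 1958; Yarotsky, 2017; see also Shen et al., 2022; Nagler, 2026). We use both ideas. Our task is to realise them with fixed weights, a fixed state dimension, bounded tokens and, for Linear RNNs, no non-linear feedback.

## 3 Register Programs

**Syntax.** A *program* has an ordered list of real registers, initially zero, and a list of $I$ instructions. The first $d$ registers accumulate the first $d$ input coordinates. Prompt tokens are zero in these coordinates, so these registers hold the query.

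Every other register is *plain* (the default), *leaky* or a *tent*. At the start of each step, its value $z$ becomes respectively
$$z,\qquad z/2,\qquad\text{or}\qquad\Lambda(z)=2z_+-4(z-\tfrac12)_+ .$$

An instruction has the form `z += ψ` or `z -= ψ`, where $\psi$ is a ReLU MLP of the registers listed before $z$. The token $(0,i/I,v)$ with $v\in[0,1]$ *calls* instruction $i$ with *argument* $v$. The call changes $z$ by
$$\pm\min\{v,\psi_+\}.$$
A tent register is then replaced by its positive part. The argument is 1 unless stated otherwise, and a call with argument 0 is a *wait*. The output is a ReLU MLP of the registers.

We use arguments that are multiples of $2^{-b}$, where
$$b=\min\{N,\lfloor\tfrac12\log V\rfloor\}.\tag{3}$$
For $V\ge V_0=4I^2$, the vocabulary has at most $I2^{b+1}\le V$ tokens, and $b\ge\frac14\min\{N,\log V\}$.

**Compilation.** Programs translate directly into weights.

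**Lemma 1.** *A program without tent registers is computed by a Linear RNN whose matrices $A$ are diagonal with entries in $\{0,\frac12,1\}$. On inputs that keep all registers non-negative, any program is computed by an RNN of the same form, with one additional $2\times2$ block per tent register.*

*Proof.* Use one layer for the query and one for each further register $z$. The layer stores $z$ with diagonal entry $1$ or $\frac12$. It copies the current token $x$ and the earlier registers using diagonal entry 0. The preceding MLP supplies the increment
$$\iota=\sum_i\pm\min\big\{(x_{d+2}-|Ix_{d+1}-i|)_+,\ (\psi_i)_+\big\},$$
summed over the instructions that write to $z$. If all states are non-negative, a ReLU in the update changes nothing.

For a tent register, use the two states
$$\alpha_t=(2\alpha_{t-1}-4\beta_{t-1}+\iota_t)_+,\qquad\beta_t=(2\alpha_{t-1}-4\beta_{t-1}+\iota_t-\tfrac12)_+ .$$
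Then $\beta_t=(\alpha_t-\frac12)_+$, so $\alpha_t=(\Lambda(\alpha_{t-1})+\iota_t)_+$. ∎

**Basic routines.** Write $[M]=\{0,\dots,M-1\}$. Let $W=2^w$ with $w\ge2$, and call the elements of $[W]$ *words*. A *routine* is a fixed set of registers and instructions together with a sequence of calls. Its parameters, including $w$, affect only the calls, and the calls do not depend on the register contents. The word length can therefore grow while the weights stay fixed.

**Lemma 2.** *The following routines exist without tent registers, for positive integers $k,m,B,M$.*

| Routine | Inputs and parameters | Adds to a register | Tokens |
|---|---|---|---|
| `Unit` | $k$ | $2^{-k}$ | $k+1$ |
| `Scale` | real $x\in[0,B]$ | $mx$ | $O(Bm)$ |
| `Shrink` | word $x$ | $2^{-k}x$ | $O(W+k)$ |
| `Select` | $a\in[M]$, a list of arguments $v_0,\dots,v_{M-1}$ | $v_a$ | $O(M)$ |
| `Gate` | words $x,x'$, any $G:[W]^2\to[W]$ | $G(x,x')$ | $O(W^3)$ |
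| `Round` | $x=a+1-\delta$ with $a\in[W]$, $0<\delta\le1$ | $a+1-\min\{1,W\delta\}$ | $O(W^2)$ |

The proof is in Appendix A. An address $a=\sum_ia_iW^i<M$ given as $O(1)$ words can be assembled in one register with $O(M)$ tokens. To do so, apply `Scale` to $a_i$ with $m=W^i$ and $B=\lfloor M/W^i\rfloor$, skipping the terms with $B=0$.

**Prior work on programming models.** Programs without tent registers are special cases of the LSRL programs of Petrov et al. (2024a). Inputs that act as instructions appear in Giannou et al. (2023). Huang et al. (2026) drive a register machine with feedback by a stream of digits, and the fixed-vocabulary upper bound in the last row of Table 1 is implicit in their work.

## 4 Optimal In-Context Approximation with Linear RNNs

### 4.1 Approximating continuous functions

**Theorem 1.** *For all integers $d,r\ge1$, some Linear RNN attains $K_{\rm lin}$ at order $r$. Its matrices $A$ are diagonal with entries in $\{0,\frac12,1\}$. The same weights also work as a ReLU RNN.*

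A Linear RNN can chain only a constant number of non-linear operations, however long the prompt is. We therefore compress the target so that any one value can be decoded with a constant number of operations on words. Almost all tokens are then spent on table lookups.

**Lemma 3.** *There is a routine without tent registers that computes $T(a)$ for any table $T:[M]\to[W]$ using $O(Mw/\min\{b,w\}+W^3)$ tokens.*

*Proof.* Let $\beta=\min\{b,w\}$, $J=\lceil w/\beta\rceil$, $\mu_i=2^{\beta(J+1-i)}$ for $i\le J$, and $\mu_{J+1}=0$. Expanding in base $2^\beta$ gives
$$T(a)=\sum_{i=1}^J\mu_iv_i(a),\qquad v_i(a)\in2^{-\beta}[2^\beta].$$
Since $J$ is unbounded, we cannot give each digit its own register. Instead we sum by parts.

For $i=1,\dots,J$, first `Select` $v_i(a)$ into one and the same register $y$. It then holds $v_1(a)+\dots+v_i(a)\le J$. Next, use `Scale` to add $(\mu_i-\mu_{i+1})y$ to a second register. At the end, the second register holds $T(a)$. The cost is $O(JM+J\mu_1)$, where $J\le W$ and $\mu_1\le W^2$. ∎

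A *word circuit* is an acyclic circuit whose wires carry words. Each node is either a gate $[W]^2\to[W]$ or a lookup, which reads a table at an address spelled by a tuple of wires. For a grid size $n$, put
$$w=\lceil\tfrac16\log n\rceil,\qquad R=6r+7,\qquad Q=W^R/2.$$
Then $W^3\le8\sqrt n$ and $Q\ge n^{r+1}$.

**Lemma 4.** *For all large $n$ there is a word circuit with the following properties. Its graph depends only on $d,r$, its gates do not depend on the target, and no address depends on the result of a lookup. Its tables have $M=O(n^d/w)$ entries each. For every target $f$, the tables can be filled so that each input $X\in\{0,\dots,Q\}^d$ yields an output $Y\in\{0,\dots,Q\}$ with*
$$|Y/Q-f(q)|\le C\big(\omega_r(f,1/n)+n^{-r}\big)\quad\text{for all }q\in[0,1]^d\text{ with }\|Qq-X\|_\infty\le1 .$$

Appendix B gives the proof. It remains to digitise the query, which a continuous model cannot do correctly everywhere. We take a median over several shifted attempts, as in Lu et al. (2021) and Siegel (2023).

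```
for j = 0..2d:                           # pass j
    for i = 1..d:
        rho = q_i/2 + j * W^(-R-1)       # one call and Shrink
        repeat R times:
            x   = W * rho                # Scale
            a   = Round applied R times to x    # next word of X_i
            rho = x - a                  # one call
    Y   = circuit(X)                     # Gate and Lemma 3
    y_j = Y / Q                          # Shrink on each word of Y
return median(y_0, ..., y_2d)
```
**Listing 1: The approximation program.** All loops are unrolled, and each assignment uses fresh registers. The median is a maximum of minima and hence a ReLU MLP.

*Proof of Theorem 1.* Take $n$ large, so that in particular $W>2d$. Call pass $j$ *good* if, for every $i$, the fractional part of $Qq_i+j/W$ is at most $1-1/W$. For fixed $i$, these $2d+1$ numbers are at least $1/W$ apart modulo 1. Each coordinate therefore spoils at most one pass, and at least $d+1$ passes are good.

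Fix a good pass and a coordinate $i$. Let $\rho_0<1$ be the initial value of `rho`, and write $W\rho_{l-1}=a_l+\rho_l$ with $a_l\in[W]$ and $0\le\rho_l<1$. Since $W^R\rho_0=Qq_i+j/W$, we have $1-\rho_R\ge1/W$. Also $W(1-\rho_{l-1})\ge1-\rho_l$. Hence $1-\rho_l\ge W^{-R}$ for $1\le l\le R$, and $R$ applications of `Round` return $a_l$ exactly.

The pass thus computes $X_i=\lfloor Qq_i+j/W\rfloor\in\{0,\dots,Q\}$, which is within 1 of $Qq_i$. So $y_j$ obeys the bound of Lemma 4. As most passes are good, the median obeys it too.

The program runs a constant number of routines, so the prompt has length
$$O\big(n^d/\min\{b,w\}+\sqrt n\big)=O\big(n^d/\min\{b,w\}\big).$$
Take $n=\lfloor\kappa K_{\rm lin}^{1/d}\rfloor$ for a small constant $\kappa$. For large $N$, (3) gives $\min\{b,w\}\ge\frac1{12d}\min\{\log V,\log N\}$, so the length is at most $N$. Since $1/n=O(h)$, (2) follows. For bounded $N$, $h$ is bounded below, and a single wait gives output 0 and error at most 1.

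No register becomes negative (Appendix A), so both parts of Lemma 1 apply. ∎

The full rate needs only $V=N$, that is, tokens of logarithmic precision. The computation needs little precision too. Each layer amplifies perturbations by a factor $O(N)$, so rounding all arithmetic to $O(\log N)$ fractional bits preserves (2).

### 4.2 Approximating functions over token sequences

Now let queries and prompts use the scalar tokens $\{1,\dots,V\}$. The target is a causal map from $l$ tokens to $l$ tokens, and the answer is read from the last $l$ outputs. The dictionary of Petrov et al. (2024a) takes $2lV^l$ tokens. Its keys can be replaced by positions.

**Proposition 1.** *For all $V\ge2$ and $l\ge1$, a three-layer diagonal Linear RNN represents every such map with a prompt of length $N_0=V+V^2+\dots+V^l<2V^l$. No model represents all of them with shorter prompts.*

*Proof.* The index $\kappa_i=\sum_{j\le i}q_jV^{i-j}$ is a bijection from the strings $q_1\dots q_i$, $1\le i\le l$, onto $\{1,\dots,N_0\}$. At prompt position $\kappa_i$, put the $i$-th output for that string.

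Layer 1 counts the time $t$. Layer 2 stores $q_i$ by accumulating $(x_t-V|t-i|)_+$. Layer 3 stores the answer $y_i$ by accumulating $(x_t-V|t-l-\kappa_i|)_+$. This term vanishes for $t\le l$, because the partially computed $\kappa_i$ is already at least 1. The model outputs $\sum_i(y_i-V|t-N_0-i|)_+$. Each $y_i$ is ready in time, because $N_0-\kappa_i\ge l-i$.

Conversely, there are $V^{N_0}$ causal maps, and fewer prompts than that have length below $N_0$. ∎

## 5 Limits of In-Context Approximation with Gated Linear RNNs

The proofs for this section are in Appendix C.

**Gating does not shorten the prompt.** Theorem 1 is optimal even among models with gates, dense matrices, input-dependent transitions and unbounded tokens.

**Theorem 2.** *Every quasi-linear model satisfies $E_g(N,V;s)=\Omega(K_{\rm lin}^{-s/d})$ for every $s>0$.*

**The order must be fixed in advance.** The model in Theorem 1 depends on $r$. This is unavoidable, because the target below lies in every $\mathcal F^s$.

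**Proposition 2.** *For every (Gated) Linear RNN there is a $\kappa$ such that $\sup_q|e^{q_1-1}-g_p(q)|\ge N^{-\kappa}$ for all $N\ge2$ and all prompts of length at most $N$.*

**Placing the prompt first.** Petrov et al. (2024a) argue that the query has to precede the prompt. Suppose instead that a prompt of any length comes first. The query is then followed by at most $N$ tokens that do not depend on the target.

**Theorem 3.** *In this setting, for every $r$ some diagonal Linear RNN has worst-case error $O((\log N)^{-s/d})$ on $\mathcal F^s$ for all $s\le r$. Every quasi-linear model has worst-case error $\Omega((\log N)^{-s/d})$.*

Universality therefore survives, but it takes $2^{\Theta(\epsilon^{-d/s})}$ steps after the query.

## 6 Optimal In-Context Approximation with Non-linear (Gated) RNNs

**Theorem 4.** *Let $d\ge1$.*

*(a) For every $r$, some RNN attains $K_{\rm rnn}$ at order $r$. Its matrices $A$ are diagonal apart from one $2\times2$ block in one layer.*

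*(b) Some one-layer RNN, depending only on $d$, attains $K_{\rm rnn}$ at every order $r$.*

*(c) Every algebraic model satisfies $E_g(N,V;s)=\Omega(K_{\rm rnn}^{-s/d})$ for every $s>0$.*

By Theorem 2, the block in (a) cannot be made triangular. We prove (a) here, (c) in Appendix C and (b) in Appendix D.

Only the lookup has to change. We pack many words into one token and recover one of them by iterating the tent map, a device familiar from Koiran and Sontag (1998) and Telgarsky (2015). The *page* of the words $T_0,\dots,T_{\ell-1}$ is
$$v=\sum_{i<\ell}T_i(2W)^{-i-1}\in[0,1).$$

**Lemma 5.** *A routine `Unpack` with one tent register computes $T_j$ from registers holding $v$ and $j\in[\ell]$, using $O(\ell w+W^2)$ tokens.*

*Proof.* Reset the tent register with `u -= 1`, and call `u += v` on the next step, which we number 0. As $u$ is incremented only directly after a reset, it always lies in $[0,1]$, so the reset always gives 0.

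At step $k\ge1$ we have $u=\Lambda^k(v)=\operatorname{dist}(2^kv,2\mathbb Z)$. For $k=1+(w+1)c$ with $c\in[\ell]$, this gives
$$u=\frac{T_c+\tau_c}{W},\qquad0\le\tau_c=\sum_{c<i<\ell}T_i(2W)^{c-i}\le\frac{W-1}{2W-1}<\frac12 .$$
At these steps, call `y += u - |j - c|`, where $c$ is kept in a register. Of the $w$ steps in between, use one to increment $c$ and wait on the others. Only $c=j$ contributes, so $y=(T_j+\tau_j)/W$. Applying `Scale` with $m=W$ and then `Round` gives $T_j$. ∎

*Proof of Theorem 4(a).* Suppose $b>w$, and put
$$\ell=\min\big\{\lfloor b/(w+1)\rfloor,\ \lceil\sqrt{M/w}\,\rceil\big\}.$$
Cut each table into pages of $\ell$ words, padding with zeros. Each page is a multiple of $2^{-b}$ and hence an allowed argument.

To read address $a$, write $a=a'\ell+j$ with $j\in[\ell]$, using $O(1)$ further gates (Appendix B). Then `Select` page $a'$ and `Unpack` word $j$. This takes
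$$O(M/\ell+\ell w+W^3)=O(Mw/b+\sqrt{Mw}+W^3)$$
tokens. For $b\le w$, Lemma 3 gives the same final bound. The program contains both routines, and the prompt calls the appropriate one.

No address depends on a lookup, so the registers that hold selected pages can all be listed before one shared tent register. This register is reset before every use, so a spoiled pass cannot affect a good one.

Listing 1 now takes $O(n^d/b+n^{d/2})$ tokens. This is at most $N$ for $n=\lfloor\kappa K_{\rm rnn}^{1/d}\rfloor$ and small $\kappa$. The error analysis and the case of bounded $N$ are as in Theorem 1. ∎

## 7 Discussion and Conclusions

We determined the optimal prompt length for all four fully recurrent architectures. They have the same rate as long as the vocabulary is polynomial in the prompt length. For larger vocabularies, non-linear feedback between two state coordinates gives an advantage that multiplicative gates cannot provide.

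**Limitations.** These are existence results, and the constants and the number of layers grow quickly with $d$ and $r$. The rate $N^{-2s/d}$ uses tokens with $\Theta(N)$ bits, which Theorem 4(c) shows to be necessary. Our prompts depend discontinuously on the target, as any scheme that beats $N^{-s/d}$ must (DeVore et al., 1989). Our bounds do not cover sigmoid, tanh or exponential gates, or normalisation layers.

## A Definitions of the Basic Routines

This appendix proves Lemma 2. A *cursor* is a plain register $c$ with the instructions `c += 1` and `c -= 1`. A loop over $c$ moves the cursor through the stated range and then back to 0. Cursors do not depend on the query, and no other plain or leaky register is ever decremented. Hence all registers stay non-negative, even on invalid inputs.

**`Unit`.** On a leaky register $h$ holding 0, call `h += 1`. Wait $k-1$ steps, then call `y += h`. By then $h$ has been halved $k$ times.

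**`Scale`.** For each $c\in[B]$, call `y += x - c` a total of $m$ times. This adds $mx$, because $\sum_{c\in[B]}\min\{1,(x-c)_+\}=x$.

**`Shrink`.** Obtain $e=2^{-k}$ from `Unit`. For each $c\in[W]$, call `y += min(e, x - c)`. Exactly $x$ of these calls add $e$, and the others add 0.

**`Select`.** For each $c\in[M]$, call `y += 1 - |a - c|` with argument $v_c$. The call adds $v_c$ if $c=a$ and 0 otherwise.

**`Gate`.** Assemble $a=x+Wx'$ with `Scale`, and regard $G$ as a function of $a$. For each $c\in[W^2]$, call `y += 1 - |a - c|` a total of $G(c)$ times.

**`Round`.** Obtain $e=1/W$ from `Unit`. For $c=1,\dots,W$, call `y += min(e, x - c + e)` a total of $W$ times. Each $c\le a$ contributes 1, the value $c=a+1$ contributes $(1-W\delta)_+$, and larger $c$ contribute 0. ∎

## B The Word Circuit and Its Error Bound

This appendix proves Lemma 4.

**Arithmetic.** All integers below have absolute value at most $W^{O(1)}$. We store them modulo a sufficiently large fixed power of $W$, as $O(1)$ words.

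Constant words are gates, and so are the digits, carries and borrows that arise from adding, subtracting or multiplying two words. Schoolbook addition, subtraction and multiplication therefore have circuits whose graphs do not depend on $W$. The sign is a function of the top word, which gives minima and maxima.

We can also divide by a constant $D\ge1$. If $0\le xD<W^k$, then
$$\lfloor x/D\rfloor=\big\lfloor x\lceil W^k/D\rceil/W^k\big\rfloor,$$
because the second fraction exceeds $x/D$ by less than $1/D$. Division by $W^k$ just drops $k$ words.

**The tables.** We encode $f$ by differences, in the spirit of Kolmogorov and Tikhomirov (1959). Put
$$H=\lfloor n^r\omega_r(f,1/n)\rfloor+1,\qquad\eta=Hn^{-r},\qquad F(k)=\lfloor f(k/n)/\eta\rfloor\quad\text{for }k\in\{0,\dots,n\}^d .$$
Then $\max\{\omega_r(f,1/n),n^{-r}\}\le\eta\le\omega_r(f,1/n)+n^{-r}$ and $0\le F\le n^r$. The $r$-th differences along the first axis are integers with $|\Delta^rF|\le1+2^{r-1}\le2^r$.

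Cut each grid line parallel to the first axis into *blocks* of $w$ consecutive points, the last possibly shorter. There are $M=(n+1)^{d-1}\lceil(n+1)/w\rceil$ blocks. For a block with values $F_0,F_1,\dots$, record:

- the integer $H$ and the initial differences $\Delta^iF_0$ for $i<r$;
- words $\pi_0,\dots,\pi_{r+1}$, where bit $l$ of $\pi_e$ is bit $e$ of $\Delta^rF_l+2^r$.

Differences that would leave the block are set to zero. A record has $O(1)$ words, and we use one table for each word position.

**Decoding a grid value.** From a grid point $k$, the arithmetic above computes its block number and its position $j<w$ in the block. Look up the record. Summing differences $r$ times gives
$$F_j=\sum_{i<r}\binom ji\Delta^iF_0+\sum_{l=0}^{j-r}\binom{j-1-l}{r-1}\Delta^rF_l .$$
The second sum equals
$$\sum_{e=0}^{r+1}2^eG(\pi_e,j)-2^r\binom jr,\qquad\text{where}\quad G(\pi,j)=\sum_{l=0}^{j-r}\binom{j-1-l}{r-1}\operatorname{bit}_l(\pi)\le w^r .$$
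Each word of $G(\pi_e,j)$, and each word of $\binom ji$ for $i\le r$, is a function of at most two words and hence a gate. So $F(k)$ is computed with $O(1)$ nodes.

**Interpolation.** Given $X$, compute $k_i=\min\{\lfloor nX_i/Q\rfloor,n-r\}$. Let $\Pi$ be the tensor-product interpolant
$$\Pi(x)=\eta\sum_{j\in[r]^d}F(k+j)\prod_{i=1}^d\ \prod_{l\in[r]\setminus\{j_i\}}\frac{nx_i-k_i-l}{j_i-l}.$$
Then $\Pi(X/Q)=Z/D$, where $D=n^r\big((r-1)!\,Q^{r-1}\big)^d$ and
$$Z=H\sum_{j\in[r]^d}F(k+j)\prod_{i=1}^d(-1)^{r-1-j_i}\binom{r-1}{j_i}\prod_{l\in[r]\setminus\{j_i\}}\big(nX_i-Q(k_i+l)\big).$$
The circuit returns $Y=\lfloor Q\min\{Z_+,D\}/D\rfloor$. Its graph is fixed, its addresses depend only on $X$, and $f$ enters only through the tables.

**Error.** Both $X/Q$ and $q$ lie in the box
$$\Omega=[0,1]^d\cap\prod_i\Big[\frac{k_i-1}n,\frac{k_i+r+1}n\Big].$$
Whitney's theorem (1957) states that a continuous function $\varphi$ on a compact interval is within $C_r\sup|\Delta_\tau^r\varphi(x)|$ of some polynomial of degree below $r$. The supremum is over all differences contained in the interval. On axis-parallel segments of $\Omega$, it is at most $\omega_r(f,3/n)\le3^r\eta$.

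Let $\mathcal I_i$ be interpolation in variable $i$ at the nodes $(k_i+l)/n$, $l\in[r]$. It has norm $O(1)$ on $C(\Omega)$ and reproduces polynomials of degree below $r$ in that variable. Hence $\|f-\mathcal I_if\|_{C(\Omega)}=O(\eta)$. Now
$$f-\mathcal I_1\cdots\mathcal I_df=\sum_i\mathcal I_1\cdots\mathcal I_{i-1}(f-\mathcal I_if),$$
and $\eta F$ differs from the samples of $f$ by at most $\eta$. So $|f(q)-\Pi(q)|=O(\eta)$.

Since $0\le\eta F\le1$, the polynomial $\Pi$ is $O(n)$-Lipschitz on $\Omega$. Therefore $|\Pi(q)-\Pi(X/Q)|=O(n/Q)=O(\eta)$. Clipping to $[0,1]$ does not increase the error, and the last rounding adds at most $1/Q\le\eta$. ∎

## C Lower Bounds and Prompts Before the Query

We use the sign-counting method of Goldberg and Jerrum (1995) and its layer-by-layer form from Bartlett et al. (1998). It rests on the following consequence of Warren (1968): $J$ polynomials of degree at most $D\ge1$ in $P$ real variables take at most $(8eDJ)^P$ sign vectors in $\{-1,0,1\}^J$.

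**Lemma 6.** *Fix a model, $M$ queries, a threshold, and a prompt length of at most $N$, where $N\ge2$. Let $P\ge1$ coordinates of the initial state and the prompt vary, and fix the others. Label each query by whether the output exceeds the threshold. The number of labellings is at most $(MN)^{O(P)}$ for a quasi-linear model and at most $(2^NM)^{O(P)}$ for an algebraic model.*

*Proof.* An algebraic model evaluates $U=O(N)$ ReLUs per query. There are $2^U$ ways to replace each of them by the identity or by zero. Under each replacement, all pre-activations and the output minus the threshold are polynomials of degree $2^{O(N)}$. The signs of these $M(U+1)2^U$ polynomials determine the true activation patterns, one ReLU at a time, and then the labels. Warren's bound gives the claim.

For a quasi-linear model, we process the architecture in order, treating all times and all queries together. We maintain a partition of $\mathbb R^P$ such that, on each part, every quantity processed so far is a polynomial of degree $N^{O(1)}$.

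- Affine maps and products need no refinement.
- A linear state update needs no refinement and multiplies the degree bound by $O(N)$.
- For a ReLU neuron in a feed-forward network, refine by the signs of its at most $M(N+1)$ pre-activations.
- For a triangular ReLU update, treat the coordinates in triangular order. Each obeys $u_t=(au_{t-1}+e_t)_+$, where $e_t$ is already polynomial. Put $e_0=u_0$. By induction, the pre-activation at time $t$ is one of the sums $\sum_{i=j}^ta^{t-i}e_i$ with $0\le j\le t$, and the signs of the earlier sums determine which. Refine by the signs of these $O(MN^2)$ sums.

Finally, refine by the signs of the $M$ outputs minus the threshold. There are $O(1)$ refinements in total, and each multiplies the number of parts by at most $(MN)^{O(P)}$. ∎

**Proof of Theorems 2 and 4(c).** Suppose that prompts of length at most $N$ realise all $2^M$ labellings of some $M$ queries. Apply Lemma 6 with $P=O(N)$ and sum over the lengths.

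- For quasi-linear models, $M=O(N\log(MN))$, and so $M=O(N\log N)$.
- For algebraic models, $M=O(N(N+\log M))$, and so $M=O(N^2)$.

A finite vocabulary also forces $2^M\le V^{N+1}$. Thus $M\le C_0K$, where $K$ is $K_{\rm lin}$ or $K_{\rm rnn}$ respectively and $C_0\ge1$ is a constant.

Let $k$ be the least positive integer with $k^d>C_0K$. Take a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$ and equal to 1 at the centre. For a small $a=a(s,d)>0$, all the functions
$$f_\xi(q)=ak^{-s}\sum_{j\in[k]^d}\xi_j\varphi(kq-j),\qquad\xi_j\in\{0,1\},$$
belong to $\mathcal F^s$. If each had a prompt with error below $ak^{-s}/2$, the threshold $ak^{-s}/2$ would realise every labelling of the $k^d$ cell centres. This is impossible, so $E_g\ge ak^{-s}/2=\Omega(K^{-s/d})$. ∎

**Proof of Proposition 2.** Fix the prompt and restrict to $q=(x,0,\dots,0)$. In a model with $L$ layers, all quantities are piecewise polynomials in $x$ of degree at most $D=2^L$. Keep one partition of $[0,1]$ for all time steps. Linear updates and products add no breakpoints. Each ReLU neuron multiplies the number of intervals by at most $1+D(N+1)$.

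So $g_p$ is a polynomial on some interval of length $\lambda\ge N^{-O(1)}$. The difference of order $D+1$ with step $\tau=\lambda/(D+1)$ vanishes for $g_p$ on this interval, and it is at least $e^{-1}\tau^{D+1}$ for the target. The error is therefore at least $e^{-1}(\tau/2)^{D+1}\ge N^{-O(1)}$. ∎

**Proof of Theorem 3.** A prompt placed before the query affects only the state in which the query is read. Lemma 6 therefore applies with $P=O(1)$, and realising all labellings forces $M=O(\log N)$. The functions $f_\xi$ give the lower bound.

For the upper bound, the tables of Lemma 4 contain $O(n^d)$ bits. Encode them as one integer $\theta<2^{O(n^d)}$. The prompt puts $M\theta$ in a register by repeating `z += 1`, where $M$ is the table size. After the query, run Listing 1. Each lookup is now a target-independent function of the integer $M\theta+a$, and we evaluate it by the loop used in `Gate`. This takes $2^{O(n^d)}$ tokens, none of which depends on $f$. Choose $n$ to be a small multiple of $(\log N)^{1/d}$. ∎

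## D One RNN for All Orders of Smoothness

This appendix proves Theorem 4(b). The program of Theorem 4(a) depends on $r$ because it uses fresh registers for every operation. With feedback we can reuse registers and keep intermediate results in a single real number, as in Siegelmann and Sontag (1995).

**Programs with feedback.** Allow instructions to read every register. One step is then $z_t=\Phi(z_{t-1},x_t)$ for a ReLU MLP $\Phi$. Let its hidden layers be $h^1,\dots,h^D$, and write its output as $Uh^D$, with the output bias absorbed in a constant neuron.

We use the standard cyclic simulation. The RNN state consists of all hidden neurons and starts at zero. It computes $h^1_t$ from $(Uh^D_{t-1},x_t)$, and $h^k_t$ from $h^{k-1}_{t-1}$ for $k\ge2$. If every token is followed by $D-1$ waits, induction gives $Uh^D_{tD}=z_t$. So a one-layer RNN runs the program with constant slowdown.

**Clearing registers.** Repeating `z -= z` brings a non-negative plain or leaky register to zero. Each call adds at most 1 to a register. It therefore suffices to repeat the instruction as many times as the register has been incremented since it was last cleared. This at most doubles the prompt length, and it also works in spoiled passes.

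**Storing wires.** Include the gates that split addresses in the word circuit, and number its wires $0,\dots,S-1$. Here $S$ depends only on $d$ and $r$. To store the word on wire $i$, use `Shrink` to add $(2W)^{-i-1}$ times that word to a memory register. In a good pass, the memory is always a page of $S$ words, with unwritten words equal to zero. So `Unpack` retrieves any stored word with $O(Sw+W^2)$ tokens.

**Running Listing 1.** Evaluate the circuit one node at a time: fetch the operands, run the routine, store the result and clear the scratch registers. Addresses and the answer $y_j$ are accumulated one word at a time. Integer constants, such as wire numbers, are loaded by repeating `z += 1`. The digitising loop keeps only `rho`, `x` and two successive iterates of `Round`, and it stores each digit in memory. Clear the memory and the scratch registers between passes.

Apart from the query, the memory and $y_0,\dots,y_{2d}$, this needs an absolute constant number of registers. Only finitely many forms of instruction occur, and we include each form for every choice of registers. The program thus depends only on $d$. For each fixed $r$, the prompt length is still $O(n^d/b+n^{d/2})$, and every good pass returns the same answer as before. Hence (2) holds with $K=K_{\rm rnn}$. ∎
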